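# A RANDOMIZED LINEAR-TIME WORD-RAM ALGORITHM FOR LINEAR PROGRAMS WITH SHORT INTEGER COEFFICIENTS IN $\log^{1-\varepsilon} n$ DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megiddo showed that linear programming takes linear time in three dimensions, and later in every fixed dimension. We obtain linear time in a dimension that grows with the number $n$ of constraints. Fix $\varepsilon>0$. Suppose that there are $d\le\log^{1-\varepsilon}n$ variables and that the coefficients are integers of polylogarithmic length. We give a randomized algorithm, for a RAM with $\Theta(\log n)$-bit words, which finds an exact optimum with high probability in $O(N)$ time, where $N$ is the number of words in the input. The constant does not depend on $d$, and all work on long numbers is charged. For coefficients of $O(\log n)$ bits the bound is $O(nd)$, which is optimal, and a version that never errs takes $O(nd\log(d+1))$ expected time. The same bounds hold for convex quadratic programming.

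**Key words.** linear programming, linear time, word RAM, randomized algorithm, hashing, quadratic programming, smallest ball, separability

## 1. Introduction.

Megiddo [M1] and Dyer [D] solved linear programs with $n$ constraints in two and three variables in $O(n)$ time. Megiddo [M2] extended this to any fixed number $d$ of variables, with a constant that is doubly exponential in $d$. Much later work has gone into that constant. Chazelle and Matoušek [CM] reduced it to $d^{O(d)}$ and Chan [Ch] to $O(d)^{d/2}(\log d)^{3d}$, both deterministically. Clarkson's randomized method [Cl], combined with the algorithms of Kalai [K] and of Matoušek, Sharir and Welzl [MSW], takes an expected number of $O(d^2n)+2^{O(\sqrt{d\log d})}$ arithmetic operations.

A strongly polynomial algorithm for general linear programming was given by OpenAI in 2026. Li, Tang and Fang [LTF] describe it and improve its bound to $O(dn^2+n^{50})$ in our notation. Used inside Clarkson's method, such an algorithm makes the additive term polynomial, but the term $d^2n$ remains. The interior point method of van den Brand, Lee, Sidford and Song [BLSS] takes $\tilde O(nd+d^3)$ time, where the hidden factors depend on $n$ and on the required accuracy. We know of no earlier algorithm whose time is linear in the size of the input when $d$ is unbounded.

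There are two obstacles. First, Clarkson's method makes about $d$ passes over the constraints, each depending on the one before. Second, if the coefficients fill one machine word each, then the coordinates of a vertex may fill about $d$ words each. Thus an input of $N$ words costs $O(d^2N)$ word operations with ordinary arithmetic, and even substituting the answer into the constraints costs about $dN$. A count of unit-cost arithmetic operations does not see the second obstacle. We remove both.

The problem is

$$\text{minimize } f(x)=x^TQx+q\cdot x\qquad\text{s.t. } a_i\cdot x\ge\beta_i\quad(i=1,\dots,n),\tag{1}$$

where $x\in R^d$, all data are integers, and $Q$ is symmetric and positive semidefinite. Linear programming is the case $Q=0$. To *solve* (1) is to return an exact rational optimum, or to report correctly that the problem is infeasible or unbounded.

The machine is a RAM with words of $\Theta(\log n)$ bits, the usual arithmetic, shift and Boolean instructions, and a source of random bits. Each constraint is given by the list of its nonzero coefficients and occupies at least one word. Let $N\ge n$ be the total number of words. Logarithms are to base 2.

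THEOREM 1. *Fix $0<\varepsilon<1$ and an integer $c\ge1$. Suppose that $d\le(\log n)^{1-\varepsilon}$ and that every coefficient has at most $(\log n)^c$ bits. There is a randomized algorithm which always stops in $O(N)$ time and solves* (1) *with probability at least $1-n^{-c}$. The implied constant depends only on $\varepsilon$ and $c$.*

THEOREM 2. *If $d\le(\log n)^{1-\varepsilon}$ and the coefficients have $O(\log n)$ bits, then* (1) *can be solved, with no possibility of error, in $O(nd\log(d+1))$ expected time.*

The bound of Theorem 1 is optimal. For $d\ge2$, minimize $\sum x_j$ subject to $x_j\ge1$ for all $j$ and to $n-d$ copies of $\sum x_j\ge d$. Changing any one coefficient of a variable in any copy to $-1$ raises the optimum from $d$ to $d+2$. An algorithm with bounded error must therefore read $\Omega(nd)$ words.

Our results need both randomization and integer data. They do not improve the deterministic bounds for arbitrary real data.

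The idea is to replace each constraint by a signature of $o(\log n)$ bits, computed in a bounded number of passes. At any point that the optimization later visits, the signatures alone show that nearly all constraints are satisfied.

Several ingredients come from earlier work. The tables follow Arlazarov, Dinic, Kronrod and Faradzev [ADKF], and Baran, Demaine and Pătraşcu [BDP] pack almost linear hash values into words. Finding the leading digits of a long sum by hashing is known from communication complexity (Nisan [N], Viola [V]). Searching in a bounded number of rounds is the device of signature sort [AHNR]. Inferring most signs from a random sample follows Kane, Lovett, Moran and Zhang [KLMZ]. The closest result of that kind, by Hopkins, Kane, Lovett and Mahajan [HKLM], bounds the depth of decision trees for point location. Test sets and their reweighting come from Chazelle and Welzl [CW] and Matoušek [Ma]. The outer loop is Clarkson's [Cl].

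In § 2 we estimate many long linear forms at once. In § 3 these estimates are used to sort the constraints into a small number of classes. Theorem 1 is proved in § 4, where we also treat smallest enclosing balls and separability. The exact check needed for Theorem 2 is in the Appendix.

## 2. Estimating many linear forms.

**2.1. Preliminaries.** Put $\lambda=\lceil\log n\rceil$ and $D=d+1$. We assume that $n$ is sufficiently large in terms of $\varepsilon$ and $c$, since the other instances have bounded size. A *row* is a vector $a=(a_i,-\beta_i)\in Z^D$, so that its constraint reads $a\cdot(x,1)\ge0$. It occupies $\operatorname{size}(a)$ words.

A rational number is *short* if it has $\lambda^{O(1)}$ bits. We write as if a uniform integer could be drawn exactly from any short range. In fact we use rejection sampling and give up after $\lambda^2$ trials. This adds only $n^{-\omega(1)}$ to the total probability of failure.

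Let $\alpha=2^{-2\lceil\log\lambda\rceil}$, so that $\alpha\le\lambda^{-2}$. Let $\langle z\rangle$ denote the distance from $z$ to the nearest integer. A *form* is an affine function $z(a)=\theta_0+\sum_j\theta_ja_j$ of the entries of a row, with short coefficients. A *reading* of $z$ at $a$ is a number $\varphi\in[-\frac12,\frac12)$ with

$$\langle\varphi-z(a)\rangle\le\alpha^4.$$

The point of working modulo 1 is that the length of the $\theta_j$ does not affect the cost per row.

PROPOSITION 1. *Given $k=O(\lambda/\log\lambda)$ forms, we can build tables in $n^{1/4+o(1)}$ time with which readings of all $k$ forms at any row $a$ are found in $O(\operatorname{size}(a))$ time. The readings are returned as a string of $O(k\log\lambda)$ bits.*

*Proof.* Let $\kappa=\lfloor\lambda/4\rfloor$. Write each nonzero entry as $a_j=\sum_ta_{jt}2^{\kappa t}$, with digits $|a_{jt}|<2^\kappa$ that carry the sign of $a_j$. The row has $O(\operatorname{size}(a))$ digits. Let $J=\lambda^{O(1)}$ bound this number for all rows, and put $p=\lceil\log((J+1)/\alpha^4)\rceil=O(\log\lambda)$.

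For each coordinate $j$, position $t$ and digit value $u$, store the integers

$$\lfloor2^p\operatorname{frac}(\theta_ju2^{\kappa t})\rfloor,$$

one for each form, in consecutive fields of $2p$ bits. Such an entry occupies $O(1)$ words. Store one more entry for the constant terms. There are $n^{1/4+o(1)}$ entries, each computed in $\lambda^{O(1)}$ time.

Given a row, add the entries of its digits to the constant entry. No field overflows, because $J+1\le2^p$. Keep the low $p$ bits of every field. Divided by $2^p$, a field then agrees modulo 1 with the value of its form, up to an error of at most $(J+1)2^{-p}\le\alpha^4$. ∎

A *scheme* is a randomized procedure that examines a row by a bounded number of queries. The queries are of two types:

(i) A list of $O(\lambda^{1-\varepsilon/2})$ forms. The answer is the string of their readings.

(ii) A list of $O(\lambda/\log\lambda)$ forms. The answer is one bit, which says whether all their readings have absolute value at most $2\alpha$.

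The readings are those supplied by Proposition 1. Each query, and the final output, must be computable in $n^{o(1)}$ time from the preceding history and fresh random bits.

PROPOSITION 2. *A scheme can be run on a set $A$ of rows in $O(\sum_{a\in A}\operatorname{size}(a))+n^{1/4+o(1)}$ time. The result is a partition of $A$ into $n^{o(1)}$ classes, each with a common output. The output of each row is distributed as if the scheme had been run on that row alone.*

*Proof.* Every answer has $O(\lambda^{1-\varepsilon/2}\log\lambda)=o(\lambda)$ bits, so the tree of all answer sequences has $n^{o(1)}$ nodes. Build this tree, using independent random bits at each node, and build the tables of Proposition 1 for every query.

A row descends the tree by using each answer as the index of a child. For a query of type (ii), cut the string of readings into $O(1)$ blocks of whole fields, each of at most $\lambda/4$ bits, and check each block by a table lookup. The rows that reach the same leaf form a class. Along the path of any one row, the random bits are fresh at every node. ∎

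**2.2. Testing for smallness.** Let $z_1,\dots,z_m$ be forms, where $m\le\lambda$. Choose an integer $e=\lambda^{O(1)}$ such that $2^{-e}\sum|z_j(a)|\le\alpha$ for every possible row. Draw $\rho_1,\dots,\rho_m$ independently and uniformly from the multiples of $2^{-e}$ in $[0,1)$. A row *passes the test* for $z_1,\dots,z_m$ if the reading of the single form $\sum\rho_jz_j$ has absolute value at most $2\alpha$.

PROPOSITION 3. *If $\sum|z_j(a)|\le\alpha$, then $a$ passes. If $|z_j(a)|\ge1$ for some $j$, then $a$ passes with probability at most $16\alpha$.*

*Proof.* The first statement is immediate. For the second, regard each $\rho_i$ as the truncation of a uniform real $\rho_i'\in[0,1)$. If $a$ passes, then $\langle\sum\rho_iz_i(a)\rangle\le3\alpha$, and hence $\langle\sum\rho_i'z_i(a)\rangle\le4\alpha$.

Fix all $\rho_i'$ with $i\ne j$. The last sum is then uniform on an interval of length $L=|z_j(a)|\ge1$. The part of this interval within $4\alpha$ of an integer has measure at most $8\alpha\lceil L\rceil\le16\alpha L$. ∎

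**2.3. The algorithm.** From now on let

$$m=\lceil D\lambda^{\varepsilon/4}\rceil,\qquad\eta=\frac1{4D}.$$

We are given vectors $y_1,\dots,y_m\in Z^D$ with short entries, and we wish to estimate the integers $v_j=a\cdot y_j$. Estimates $\tilde v_1,\dots,\tilde v_m$ are *valid* if

$$|v_j-\tilde v_j|\le\eta|\tilde v_j|\qquad(j=1,\dots,m).$$

The error is relative, however much cancellation occurs in $a\cdot y_j$. In particular, validity implies that $v_j=0$ exactly when $\tilde v_j=0$. The scheme has three steps.

*Step 1: the exponents.* Choose an integer $\ell=\lambda^{O(1)}$ such that all $|v_j|<2^\ell$ for every possible row, and let $h=\lceil\lambda^{\varepsilon/4}\rceil$. For each $j$ we maintain an integer interval $[s_j,t_j]$, initially $[-1,\ell]$.

In one round, cut each interval, at no more than $h-1$ interior integer points, into pieces of length at most $\lceil(t_j-s_j)/h\rceil$. At each cut point $t$, apply the test to the single form $2^{-t}(a\cdot y_j)$. Regard $s_j$ as failed and $t_j$ as passed. Some piece then has a failed left end and a passed right end, and the first such piece becomes the new interval.

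A round uses at most $mh=O(\lambda^{1-\varepsilon/2})$ forms, so it is one query of type (i). After $\lceil\log(\ell+1)/\log h\rceil=O(1)$ rounds we have $t_j=s_j+1$ for all $j$.

*Step 2: the leading digits.* If $t_j=0$, set $\tilde v_j=0$. Otherwise obtain a reading $\varphi_j$ of $2^{-t_j-2}(a\cdot y_j)$ and set $\tilde v_j=2^{t_j+2}\varphi_j$. This is one query of type (i).

*Step 3: the check.* Define

$$z_j(a)=\frac{a\cdot y_j-\tilde v_j}{\eta|\tilde v_j|}\quad\text{if }\tilde v_j\ne0,\qquad z_j(a)=a\cdot y_j\quad\text{if }\tilde v_j=0.$$

Apply $k=\lceil(c+3)\lambda/\lfloor\log\lambda\rfloor\rceil$ independent tests for $z_1,\dots,z_m$. This is one query of type (ii). Output the estimates if all the tests pass, and output nothing otherwise.

PROPOSITION 4. *For every row, this scheme outputs valid estimates with probability $1-O(1/\lambda)$. It outputs invalid estimates with probability at most $n^{-c-3}$.*

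*Proof.* Suppose that the estimates after Step 2 are invalid. Then $|z_j(a)|\ge1$ for some $j$; when $\tilde v_j=0$, this uses the integrality of $v_j$. By Proposition 3, Step 3 accepts with probability at most $(16\alpha)^k\le\lambda^{-k}\le n^{-c-3}$.

Step 1 makes $O(\lambda)$ tests. With probability $1-O(\lambda\alpha)=1-O(1/\lambda)$, none of them passes at a point $t$ with $|v_j|\ge2^t$. Assume this. Then $|v_j|<2^{t_j}$ for every $j$, so $t_j=0$ implies $v_j=0=\tilde v_j$.

If $t_j>0$, the point $s_j=t_j-1$ was actually tested and failed, so $|v_j|>\alpha2^{t_j-1}$. The form read in Step 2 has its value in $(-\frac14,\frac14)$, so the reading differs from the value itself by at most $\alpha^4$. Hence

$$|v_j-\tilde v_j|\le2^{t_j+2}\alpha^4\le8\alpha^3|v_j|,$$

and therefore $|v_j-\tilde v_j|\le16\alpha^3|\tilde v_j|$. The estimates are thus valid. Moreover $\sum|z_j(a)|\le64mD\alpha^3\le\alpha$, so Step 3 accepts them. ∎

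## 3. Classifying the constraints.

**3.1. Preliminaries.** In this section $X$ is a given set of $n^{o(1)}$ nonzero vectors in $Z^D$ with short entries, and $\delta=\lambda^{-K}$ for a fixed positive integer $K$. For every $x\in X$ we wish to know the sign of $a\cdot x$ for all but $O(\delta n)$ rows. The set $X$ may be much too large for us to estimate every product, so most signs must be inferred.

Fix a row $a$. Say that $x$ is *covered* by $y_1,\dots,y_m$ if

$$x=\sum_{j\in S}\mu_jy_j\quad\text{and}\quad|\mu_j\,a\cdot y_j|\le|a\cdot x|\quad(j\in S)$$

for some set $S$ such that the $y_j$, $j\in S$, are linearly independent.

PROPOSITION 5. *Let $x,y_1,\dots,y_m$ be drawn independently from one distribution on $X$. The probability that $x$ is not covered by $y_1,\dots,y_m$ is at most $D/(m+1)$.*

*Proof.* Write $y_0=x$, and call an index *bad* if its vector is not covered by the other $m$ vectors. Any $D+1$ indices contain a minimal dependent set, with a relation $\sum\mu_jy_j=0$ in which no coefficient vanishes. Choose $i$ in this set so as to maximize $|\mu_i\,a\cdot y_i|$. Solving the relation for $y_i$ shows that $i$ is not bad.

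Thus at most $D$ indices are bad. By symmetry, all $m+1$ indices are equally likely to be bad. ∎

**3.2. Testing a vector.** Suppose that we have estimates $\tilde v_j$ of the numbers $v_j=a\cdot y_j$. To test $x$, examine each of its representations $x=\sum_{j\in S}\mu_jy_j$ by a linearly independent subfamily, and compute

$$V=\sum_{j\in S}\mu_j\tilde v_j,\qquad E=\eta\sum_{j\in S}|\mu_j\tilde v_j|.$$

At the first representation with $|V|>E$ or $E=0$, give $x$ the *label* $\operatorname{sign}V\in\{-,0,+\}$. If there is no such representation, $x$ stays unlabelled. This takes $2^m\lambda^{O(1)}=n^{o(1)}$ time, and it uses the row only through the estimates.

PROPOSITION 6. *If the estimates are valid, then every label equals the sign of $a\cdot x$, and every covered vector receives a label.*

*Proof.* Validity gives $|a\cdot x-V|\le E$, which proves the first statement.

Now take a representation which shows that $x$ is covered. Since $|S|\le D$ and $|\tilde v_j|\le|v_j|/(1-\eta)$,

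$$E\le\frac{\eta D}{1-\eta}|a\cdot x|\le\tfrac13|a\cdot x|.$$

If $a\cdot x=0$, then $E=0$. Otherwise $|V|\ge\frac23|a\cdot x|>E$. ∎

**3.3. The algorithm.** First suppose that the members of $X$ have short positive weights. The *labelling scheme* consists of $r=\lceil5K/\varepsilon\rceil$ stages. In a stage, let $U$ be the set of vectors still unlabelled. If $U$ is nonempty, draw $y_1,\dots,y_m$ independently from $U$, with probabilities proportional to the weights, and run the scheme of § 2.3. If it outputs estimates, test every member of $U$. The final output is the partial labelling of $X$. This is a scheme in the sense of § 2.1.

Consider any fixed row. By Propositions 4, 5 and 6, the expected fraction of the weight of $U$ that survives a stage, conditional on the earlier stages, is at most

$$\frac D{m+1}+O(1/\lambda)\le\lambda^{-\varepsilon/5}.$$

Thus the expected fraction of the total weight left unlabelled at the end is at most $\delta$. The row receives a wrong label with probability at most $rn^{-c-3}$.

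So far the guarantee is an average over $X$. Reweighting turns it into a guarantee for every member.

PROPOSITION 7. *In $O(N)$ time we can partition the rows into $n^{o(1)}$ classes and attach a partial labelling of $X$ to each class, so that the following hold with probability $1-O(n^{-c-2})$:*

(i) *Every label is correct for every row of its class.*

(ii) *Every $x\in X$ is unlabelled for at most $6\delta n$ rows.*

*Proof.* Divide the rows into $T=(c+3)\lambda/\delta$ groups of at most $g=\lceil n/T\rceil$ rows each. Start with weights $w_1(x)=1$. For $t=1,\dots,T$, run the labelling scheme with weights $w_t$ on group $t$, using Proposition 2. Let $u_t(x)$ be the number of rows of the group for which $x$ stays unlabelled, and put

$$w_{t+1}(x)=w_t(x)\,(1+u_t(x)/g).$$

The numbers $u_t(x)$ are found from the sizes of the classes, and the weights remain short. The total time is $O(N)+Tn^{1/4+o(1)}=O(N)$. Statement (i) fails with probability at most $rn^{-c-2}$.

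Let $W_t=\sum_xw_t(x)$. Conditional on the earlier groups, the expectation of $\sum_xw_t(x)u_t(x)$ is at most $g\delta W_t$. Hence the expectation of $W_{T+1}$ is at most $|X|(1+\delta)^T$. By Markov's inequality, with probability at least $1-n^{-c-2}$,

$$W_{T+1}\le n^{c+2}|X|\exp(\delta T)\le2^{\delta T}\exp(\delta T)\le2^{3\delta T}.$$

Since $1+z\ge2^z$ on $[0,1]$, every $x$ then satisfies

$$\sum_tu_t(x)/g\le\log w_{T+1}(x)\le3\delta T.$$

As $gT\le2n$, statement (ii) follows. ∎

## 4. Linear and quadratic programming.

**4.1. Preliminaries.** We first solve a version of (1) in which unboundedness cannot arise. In it, $x$ is confined to a polyhedron $F$ on which $f$ is bounded below. The polyhedron is given by $O(d)$ further constraints, whose coefficients obey the same bound $b\le\lambda^c$ on their length. The general problem is reduced to this version in § 4.4.

Compare points lexicographically by the pair $(f(x),\|x\|^2)$, and call the smaller point *better*. A set $G$ of rows is *feasible* if some point of $F$ satisfies it. In that case $f$ attains its minimum over these points, because a quadratic function that is bounded below on a nonempty polyhedron attains its infimum there [FW]. The minimizers form a closed convex set, so there is a unique best point $x(G)$.

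PROPOSITION 8. *Let $H$ be the set of all rows, and let $G\subseteq H$.*

(i) *$G$ has a subset $B$ of at most $D$ rows, called a basis, such that either both sets are infeasible or $x(B)=x(G)$.*

(ii) *If $x(G)$ exists and satisfies a basis of $H$, then $x(G)=x(H)$.*

(iii) *The coordinates of $x(G)$ have a common denominator and numerators of $O(D(b+\log D))$ bits. If $|G|=\lambda^{O(1)}$, then in $n^{o(1)}$ time we can find $x(G)$ or an infeasible basis.*

*Proof.* (i) Let $C=F$ if $G$ is infeasible. Otherwise let $C$ be the set of points of $F$ that are better than $x(G)$. In both cases $C$ is convex and misses the intersection of the halfspaces of $G$. By Helly's theorem it misses the intersection of at most $D$ of them.

(ii) The basis is feasible, so $H$ is feasible, and $x(G)$ is not better than $x(H)$. It is not worse either, since $G\subseteq H$. Both points satisfy $G$, and the best such point is unique.

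(iii) Consider the flat defined by the constraints of $F$ and $G$ that are tight at $x(G)$. The point $x(G)$ is best on this flat, for otherwise a small step toward a better point would be feasible and would improve it. The flat is described by a system $Ax=\beta$ consisting of at most $d$ of the tight constraints.

The minimizers of $f$ on the flat are the $x$ for which $Ax=\beta$ and $2Qx+q=A^T\mu$ for some $\mu$. The Lagrange conditions for minimizing $\|x\|^2$ subject to these equations form a linear system of order $O(d)$, with entries of $O(b)$ bits, and they determine $x$ uniquely. Cramer's rule gives the bound on the length.

To find $x(G)$, try every set of at most $d$ constraints and keep the best feasible candidate. If there is none, $G$ is infeasible, and an infeasible basis is found by trying its subsets of at most $D$ rows. The time is $\lambda^{O(D)}=n^{o(1)}$. ∎

**4.2. Testing a point.** We now prepare a routine that lists the rows violated by a point. Draw a sample $R$ of $\lambda^2/\delta$ rows, independently and uniformly, and consider the cone

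$$P=\{y\in R^D:\ a\cdot y\ge0\text{ for all sampled rows }a\}.$$

For every $d$ linearly independent vectors taken from the sample and the $D$ unit vectors, form the vector of cofactors orthogonal to them, and also its negative. Let $X$ consist of those vectors so formed which lie in $P$. They have short integer entries, and

$$|X|\le2(\lambda^2/\delta+D)^d=n^{o(1)}.$$

PROPOSITION 9. (i) *With probability at least $1-n^{-c-2}$, every $y\in X$ has $a\cdot y<0$ for at most $\delta n$ rows.*

(ii) *Given $y\in P$ with short entries, we can find in $n^{o(1)}$ time at most $D$ members of $X$ of which $y$ is a nonnegative combination.*

*Proof.* (i) Fix the sample positions, unit vectors and sign that define a candidate, and condition on the rows in those positions. If more than $\delta n$ rows are negative on the candidate, the other draws all miss them with probability at most $\exp(-\lambda^2+\delta d)$. Sum over the $n^{o(1)}$ choices.

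(ii) Intersect $P$ with a closed orthant containing $y$. This gives a pointed cone $P'$, and every extreme ray of $P'$ is spanned by a member of $X$. If $y\ne0$, the smallest face of $P'$ containing $y$ therefore contains some $y'\in X$. We find $y'$ by scanning $X$ for a member of $P'$ that is tight wherever $y$ is tight.

Subtract from $y$ the largest multiple of $y'$ that keeps it in $P'$. The remainder lies in a face of smaller dimension, so after at most $D$ steps it is zero. Up to a positive factor, a step replaces $y$ by $(a\cdot y')y-(a\cdot y)y'$, where $a$ is the normal of an inequality of $P'$. Hence all numbers remain short. ∎

Apply Proposition 7 to this set $X$. Call the preparation *successful* if the conclusions of Propositions 7 and 9(i) hold.

Now let $x=x(G)$, where $G$ contains the sample. Then $(x,1)\in P$. Find members $y_1,\dots,y_k$ of $X$, $k\le D$, as in Proposition 9(ii). A row violated by $x$ is negative on some $y_i$. Collect the rows of all classes in which some $y_i$ is unlabelled or has the label $-$. If the preparation was successful, these include every violated row, and there are at most $7D\delta n$ of them. If the class sizes show that there are more, give up. Otherwise substitute $x$ exactly into each collected row.

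By Proposition 8(iii), this test takes $\delta n\lambda^{c'}+n^{o(1)}$ time. Here $c'$ depends only on $c$, and in particular not on $K$.

**4.3. The algorithm.** After the preparation we run Clarkson's reweighting method [Cl]. Give every row multiplicity 1, and repeat the following steps at most $2D\lambda$ times, giving up if they have not stopped by then.

1. Draw a sample $S$ of $\lambda^3$ rows independently, with probabilities proportional to the multiplicities.
2. If $R\cup S$ is infeasible, stop and return an infeasible basis. Otherwise compute $x=x(R\cup S)$.
3. Find the rows violated by $x$ as in § 4.2. If there are none, stop and return $x$. Otherwise double their multiplicities.

Assume that the preparation was successful. Then any answer returned is correct. It remains to bound the number of iterations.

We claim that in any one iteration, except with probability $n^{-c-2}$, the violated rows carry at most a fraction $1/(3D)$ of the total multiplicity. Indeed, $x=x(B)$ for a basis $B$ occupying at most $D$ positions in the two samples, and there are $n^{o(1)}$ choices of positions. Fix one, and condition on $R$ and on the rows in these positions. If $x(B)$ violates a larger fraction, the other draws of $S$ all satisfy it with probability at most $\exp(-(\lambda^3-D)/(3D))$. The claim follows by summation.

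Suppose that this bound holds in every iteration, and that $t\ge1$ iterations have ended with a doubling. By Proposition 8(ii), each of them doubled a member of a fixed basis of $H$. Therefore

$$2^{t/D}\le n\Bigl(1+\frac1{3D}\Bigr)^t<n\,2^{t/(2D)},$$

so $t<2D\lambda$, and the algorithm stops with an answer. Including the preparation, the probability of failure is $O(\lambda^2n^{-c-2})$.

For the running time, note that at most $14D^2\lambda\delta n$ rows ever have multiplicity greater than 1. Keep a list of these rows with their excess multiplicities, which have at most $2D\lambda$ bits. A draw in step 1 is then either a uniform draw from all rows or a draw from this list. Step 2 takes $n^{o(1)}$ time.

All the iterations together thus take $\delta n\lambda^{c''}+n^{o(1)}$ time, where $c''$ depends only on $c$. Choose $K\ge c''$. The iterations then cost $O(n)$, and the preparation costs $O(N)$.

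**4.4. The general problem.** We solve (1) by at most three runs of this algorithm.

The first run uses $F=R^d$ and the zero objective, and decides whether (1) is feasible. Suppose that it is.

The second run uses the zero objective, the constraints $a_i\cdot u\ge0$, and

$$F=\{u:\ Qu=0,\ q\cdot u=-1\}.$$

If it finds a point $u$, then $f(x+tu)=f(x)-t$ along a feasible ray, so (1) is unbounded. Otherwise it returns an infeasible basis, with an index set $I$ of at most $D$ elements. By Farkas' lemma, $q=Qv+\sum_{i\in I}\mu_ia_i$ for some $v$ and some $\mu_i\ge0$. On the polyhedron $F'=\{x:\ a_i\cdot x\ge\beta_i,\ i\in I\}$ we then have

$$f(x)=x^TQx+v^TQx+\sum_{i\in I}\mu_i\,a_i\cdot x\ \ge\ -\tfrac14v^TQv+\sum_{i\in I}\mu_i\beta_i.$$

The third run uses $F'$, the objective $f$ and the original constraints, and returns an optimum. The total probability of failure is $O(\lambda^2n^{-c-2})\le n^{-c}$. This proves Theorem 1.

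**4.5. Related problems.** Let $p_1,\dots,p_n$ be points with integer coordinates of $O(\log n)$ bits, in at most $(\log n)^{1-\varepsilon}$ dimensions. Their smallest enclosing ball is obtained from

$$\text{minimize }\|z\|^2+t\qquad\text{s.t. }2p_i\cdot z+t\ge\|p_i\|^2\quad(i=1,\dots,n).$$

The center is $z$, and the optimal value is the squared radius. If the points have signs $\sigma_i=\pm1$, then strict linear separability of the two classes is the feasibility of the system $\sigma_i(p_i\cdot z-t)\ge1$.

Both problems can be written down in linear time, and the extra variable is absorbed by decreasing $\varepsilon$. Theorems 1 and 2 therefore apply to them.

## 5. Conclusion.

For integer data of polylogarithmic length, and with a small probability of error, linear programming in up to $\log^{1-\varepsilon}n$ dimensions costs only a constant factor more than reading the input. We make no claim of practicality, since the lower-order terms dominate until $n$ is very large.

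The bound on the dimension is used in two ways. The signature of a row has at least $d$ bits and must serve as a table index. Also, the test set has $\lambda^{O(d)}$ members and must be listed. A faster solver for the small subproblems would remove neither restriction.

Randomization is used both to sample and to recognize that a long linear form is small at a row. We do not know whether linear time is possible deterministically, or in dimensions beyond $\log n$.

## Appendix. Checking a solution exactly.

Assume that the coefficients have $O(\lambda)$ bits, so that $N=O(nD)$. An infeasible basis returned in § 4.3 is always correct. A returned point is always the best point for a subset of the rows, so it is correct if it satisfies all of them. We check this exactly, and repeat the run if the check fails or the algorithm gave up. The expected number of repetitions is bounded. By Proposition 8(iii), Theorem 2 now follows from the next statement.

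PROPOSITION 10. *Suppose that the rows have entries of $O(\lambda)$ bits, and let $y\in Z^D$ have entries of $O(D\lambda)$ bits. The signs of $a\cdot y$ for all rows can be found deterministically in $O(nD\log D)$ time.*

*Proof.* Write $y_j=\sum_ky_{kj}2^{k\lambda}$, with $O(D)$ digits $|y_{kj}|<2^\lambda$. Then $a\cdot y=\sum_ke_k2^{k\lambda}$, where each $e_k=\sum_jy_{kj}a_j$ has $O(\lambda)$ bits. Once the $e_k$ are known, propagating the carries gives the sign in $O(D)$ time.

Let $s=\lfloor\lambda/(8D)\rfloor=\Omega(\lambda^\varepsilon)$. There are $\Omega(2^s/s)$ primes of $s$ bits. By a sieve, choose $O(D)$ of them whose product $\Pi$ has $O(\lambda)$ bits and exceeds twice every possible $|e_k|$. We use fields of $2s$ bits. Thus $O(D)$ fields occupy $O(1)$ words, and $D$ fields occupy at most $\lambda/4$ bits.

An array of $O(D)$ by $O(D)$ fields, stored line by line, can be transposed in $O(D\log D)$ time. Pad it to a square whose side is a power of two. Then, for each bit position in turn, exchange that bit of the line index with the same bit of the column index. This takes $O(1)$ shifts and masks per line.

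Process a row as follows.

1. Cut each $a_j$ into $O(1)$ signed digits as in Proposition 1. Look up the residues of each digit, times its place value, modulo all the primes, and add. This gives one line for each $j$, whose fields are congruent to $a_j$ modulo the respective primes. No field overflows.
2. Transpose. For each prime $p$ we now have $D$ fields, and they determine all the residues $e_k\bmod p$. Obtain these residues by one lookup in a table belonging to $p$.
3. Transpose again, obtaining one line of residues for each $k$. By the Chinese remainder theorem, $e_k$ is congruent modulo $\Pi$ to a fixed linear combination of them. Cut the line into $O(1)$ blocks of at most $D$ fields, look up the contribution of each block modulo $\Pi$, and add. The representative of least absolute value is $e_k$.

The time per row is $O(D\log D)$, and all the tables are built in $n^{1/4+o(1)}$ time. ∎
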